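\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ne}{N^{(e)}}
\newcommand{\Ns}{\overline{N}^{(e)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Second-Order Sparsity Laws for\\ Edge-Exchangeable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph frequency model builds an edge-exchangeable multigraph from the atoms of a Poisson process. Kilian (2026) found the order of its number of edges, as a function of its number of vertices, for a class of rate measures that make it extremely sparse. We determine this relation down to its random fluctuations, for every rate measure that the model allows. The number of vertices $N$ equals the Laplace exponent of the rate measure, evaluated at a random multiple of the number of edges, plus a remainder. The remainder is asymptotically normal with variance $N$, and its almost sure envelope is exactly $\pm\sqrt{2N\log\log N}$. No regular variation is needed. In the extremely sparse regime we also study the underlying simple graph, and find the asymptotics of its number of components, giant component, cycle rank and $2$-core. For the RapidBeta process, the number of distinct edges exceeds $N$ by a term of order $N\log\log N/\log N$.
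\end{abstract}

\section{Introduction}

Large networks usually have far fewer edges than pairs of vertices. A basic test of a generative model is therefore the relation it imposes between these two counts. Models that are invariant under relabelling the vertices give dense or empty graphs. Sparse graphs can be obtained from other symmetries, such as exchangeability of a random measure \citep{Caron2017} or of the order in which edges arrive \citep{Cai2016,Crane2018}. We work with the second of these, in the \emph{graph frequency model} of \citet{Cai2016}, where the vertex weights form a Poisson process with rate measure $\nu$.

Write $N_t$ and $\Ne_t$ for the numbers of vertices and edges after $t$ steps. \citet{Cai2016} found their orders of growth when the tail of $\nu$ varies regularly with index in $(0,1)$. Adapting a construction of \citet{Kilian2025}, \citet[Theorem 3.1]{Kilian2026} treated the index $1$. He assumed that $\nu$ has a density asymptotic to $w^{-2}\ell(1/w)$ at zero, with $\ell$ slowly varying, and that $\ell_1(x)\sim\int_x^\infty u^{-1}\ell(u)\,\dd u$ satisfies $\ell_1(x\ell_1(x))\sim\ell_1(x)$. His conclusion is that the graphs are \emph{extremely sparse}:
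\begin{equation}\label{eq:kilian}
\Ne_t=\Theta\bigl(N_t/\ell_1(N_t)\bigr)\qquad\text{a.s.}
\end{equation}
His Theorem C.1 also gives first-order equivalents for the two counts, with no error term.

Results on fluctuations are available in neighbouring settings. For fixed edge intensities, \citet{Janson2018} proved strong laws for the numbers of vertices and distinct edges, and a central limit theorem for the latter. \citet{Eriksson2025} proved a central limit theorem for the vertex count, centred at its mean, when the graphs are connected from some time on. This excludes the graphs in \eqref{eq:kilian}. \citet{Caron2023} give central limit theorems for graphex processes, and \citet{Buraczewski2023} give laws of the iterated logarithm for urn schemes with fixed, regularly varying frequencies. The closest analogue of our main theorem is due to \citet{Bercu2024}. They prove a central limit theorem and a law of the iterated logarithm for the number of blocks of the Ewens--Pitman partition, centred at its random first-order term; see also \citet{Dolera2020} and \citet{Wang2026}.

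Our main result replaces \eqref{eq:kilian} by
\begin{equation}\label{eq:intro}
\limsup_{t\to\infty}\ \pm\frac{N_t-\psi\bigl(\rho\Ne_t\bigr)}{\sqrt{2N_t\log\log N_t}}=1\qquad\text{a.s.},
\end{equation}
together with the corresponding central limit theorem. Here $\psi$ is the Laplace exponent of $\nu$ and $\rho$ is an explicit function of the weights. The unspecified bounded factor in \eqref{eq:kilian} becomes a relative error of order $\sqrt{\log\log N_t/N_t}$ with a sharp constant. In addition, \eqref{eq:intro} needs no density, no regular variation and no condition on $\ell_1$. The proof rests on an exact representation: for all large $t$, the vertex count is a unit-rate Poisson process read at a random time. Our second theorem concerns the simple graph in the extremely sparse regime. It gives the terms that make up the difference between its edge and vertex counts, and the size of its giant component, which \citet{Kilian2026} observed in simulations and left open.

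Section~\ref{sec:model} defines the model and Section~\ref{sec:sparsity} states the results. Section~\ref{sec:beta} applies them to the RapidBeta process. The proofs, and the classical theorems they use, are in the appendix.

\section{Edge-exchangeable graph sequences}\label{sec:model}

\subsection{The graph frequency model}

Call a non-atomic measure $\nu$ on $(0,1)$ \emph{admissible} if
\[
\nu((0,1))=\infty\qquad\text{and}\qquad\int w\,\nu(\dd w)<\infty .
\]
These are the standing assumptions of \citet{Cai2016} and \citet{Kilian2026}. Let $\cW=\{w_1>w_2>\cdots\}$ be a Poisson process with rate measure $\nu$. Given $\cW$, draw independent variables
\[
m^s_{\{i,j\}}\sim\mathrm{Bernoulli}(w_iw_j),\qquad i<j,\quad s=1,2,\dots
\]
The multigraph $\cG_t$ contains $\sum_{s\le t}m^s_{\{i,j\}}$ copies of the edge $\{i,j\}$. Its vertex set $\mathcal V_t$ consists of the endpoints of its edges. The steps are conditionally i.i.d., so the sequence is edge-exchangeable. Merging parallel edges gives the simple graph $\overline\cG_t$. We put $N_t=|\mathcal V_t|$ and write $\Ne_t$ and $\Ns_t$ for the numbers of edges of $\cG_t$ and $\overline\cG_t$.

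\subsection{Functionals of the weights}

The random variables
\[
S=\sum_iw_i,\qquad L=\sum_{i<j}w_iw_j,\qquad\rho=S/L
\]
are almost surely positive and finite. We also use the deterministic functions
\[
\psi(u)=\int(1-e^{-uw})\,\nu(\dd w),\qquad\ell_1(x)=\int_{(0,1/x]}w\,\nu(\dd w).
\]
Admissibility makes $\psi$ an increasing concave bijection of $[0,\infty)$, with $\psi(u)/u\to0$ and $\ell_1(u)\to0$ as $u\to\infty$. Under the density assumption of \eqref{eq:kilian}, this $\ell_1$ is asymptotic to $\int_x^\infty u^{-1}\ell(u)\,\dd u$. (We absorb Kilian's constant $c$ into $\ell$.)

\section{Extreme sparsity to second order}\label{sec:sparsity}

\subsection{The multigraph}

The first theorem describes the remainder in the relation between vertices and edges. Its limiting behaviour is the same for all rate measures.

\begin{theorem}\label{thm:main}
Let $\nu$ be any admissible measure, and put
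\[
\Delta_t=N_t-\psi\bigl(\rho\Ne_t\bigr).
\]
\begin{enumerate}
\item[(i)] On a suitable probability space there is a standard Brownian motion $B$ such that
\[
\Delta_t=B(N_t)+O\Bigl(N_t^{1/3}+N_t\sqrt{t^{-1}\log\log t}\Bigr)\qquad\text{a.s.}
\]
\item[(ii)] Almost surely, the set of limit points of $\Delta_t/\sqrt{2N_t\log\log N_t}$ is $[-1,1]$.
\item[(iii)] The variable $\Delta_t/\sqrt{N_t}$ converges in distribution to $\mathcal N(0,1)$. The same holds conditionally on any fixed event of positive probability.
\item[(iv)] Suppose in addition that $\psi(u)/u=O((\log\log u)^{-2})$. Let $h$ be positive and nondecreasing, with $h(x)=\Theta(\sqrt{\log\log x})$. Then the probability that $\Delta_t>\sqrt{N_t}\,h(N_t)$ for infinitely many $t$ is $0$ or $1$ according as
\[
\mathcal I(h)=\int^\infty\frac{h(x)}{x}\,e^{-h(x)^2/2}\,\dd x
\]
is finite or infinite. The same holds for $-\Delta_t$.
\end{enumerate}
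\end{theorem}

The almost sure statements (ii) and (iv) hold conditionally on almost every $\cW$. The variance in (iii) includes the randomness of the weights as well as that of the edges. When $\psi$ varies regularly, we can solve for the number of edges.

\begin{corollary}\label{cor:edges}
Suppose that $\psi$ is regularly varying with index $\alpha\in(0,1]$, and define $Z_t$ by
\begin{equation}\label{eq:edges}
\Ne_t=\frac LS\,\psi^{-1}(N_t)\Bigl(1+\frac{Z_t}{\alpha\sqrt{N_t}}\Bigr).
\end{equation}
Then $Z_t$ converges in distribution to $\mathcal N(0,1)$, and the set of limit points of $Z_t/\sqrt{2\log\log N_t}$ is almost surely $[-1,1]$.

The hypothesis holds with $\alpha=1$ whenever $\ell_1$ is slowly varying. In that case $\psi^{-1}(n)\sim n\ell_1^\#(n)$, where $\ell_1^\#$ is the de Bruijn conjugate of $\ell_1$. If also $\ell_1(x\ell_1(x))\sim\ell_1(x)$, then $\psi^{-1}(n)\sim n/\ell_1(n)$.
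\end{corollary}

The last sentence recovers \eqref{eq:kilian}. The corollary also covers $\ell_1(x)\sim\exp(-(\log x)^a)$ with $1/2<a<1$. There $\ell_1(x\ell_1(x))/\ell_1(x)\to\infty$, and $N_t/\ell_1(N_t)$ is not the right order.

\subsection{The simple graph}

We now assume that
\begin{equation}\label{eq:tail}
\nu((1/x,1))\sim x\ell(x)\quad\text{as }x\to\infty,\qquad\ell\text{ slowly varying}.
\end{equation}
By Karamata's theorem, the density assumption of \eqref{eq:kilian} implies \eqref{eq:tail}. To first order one then has $N_t\sim St\ell_1(t)$, as in \citet[Theorem C.1]{Kilian2026}.

Let $K_t$ be the number of components of $\overline\cG_t$, and let $C_t$ be the number of vertices in the largest one. Let $R_t$ be the cycle rank, that is, the number of edges outside a spanning forest. Thus
\begin{equation}\label{eq:euler}
\Ns_t=N_t+R_t-K_t .
\end{equation}
The $2$-core of $\overline\cG_t$ is its largest subgraph of minimum degree at least two. Write $N_{t,2}$ and $\Ns_{t,2}$ for its numbers of vertices and edges. Finally, put $\Lambda(u,v)=\int_u^vx^{-1}\ell(x)\,\dd x$ and
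\[
p_i=\frac{w_i}S,\qquad
H=\sum_ip_i\log\frac1{p_i},\qquad
J=\sum_i(1-p_i)\log\frac1{1-p_i}.
\]
The entropy $H$ may be infinite, while $0<J\le1$.

\begin{theorem}\label{thm:simple}
Let $\nu$ be admissible and satisfy \eqref{eq:tail}. Almost surely:
\begin{enumerate}
\item[(i)] $N_t-C_t\sim2K_t\sim t\ell_1(t)^2$. In particular, $1-C_t/N_t\sim\ell_1(t)/S\to0$.
\item[(ii)] $\displaystyle R_t\sim t\sum_{i:\,w_i>t^{-1/2}}w_i\,\Lambda(w_it,St)+\frac t2\,\Lambda(\sqrt t,St)^2$.
\item[(iii)] $N_{t,2}\sim SJ\,t\ell(t)$ and $\Ns_{t,2}\sim N_{t,2}+R_t$.
\end{enumerate}
\end{theorem}

Consider the logarithmic family $\ell(x)=c(\log x)^{-1-\beta}$ with $c,\beta>0$. For it, \eqref{eq:kilian} reads $\Ne_t=\Theta(N_t(\log N_t)^\beta)$. The simple graph has only $N_t+o(N_t)$ edges, and the second term has three regimes.

\begin{corollary}\label{cor:log}
Let $\nu$ satisfy \eqref{eq:tail} with $\ell(x)=c(\log x)^{-1-\beta}$. For $\beta<1$ put $\gamma_\beta=\Gamma(1-\beta)^2/\Gamma(1-2\beta)$, with $\gamma_{1/2}=0$. Almost surely, $H<\infty$ if $\beta>1$, and
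\[
\frac{\Ns_t}{N_t}-1=
\begin{cases}
\bigl(\beta H+o(1)\bigr)(\log N_t)^{-1},&\beta>1,\\[3pt]
\bigl(c/S+o(1)\bigr)(\log N_t)^{-1}\log\log N_t,&\beta=1,\\[3pt]
\bigl(-c\gamma_\beta/(2\beta S)+o(1)\bigr)(\log N_t)^{-\beta},&\beta<1.
\end{cases}
\]
For the $2$-core, almost surely,
\[
\frac{\Ns_{t,2}}{N_{t,2}}\sim
\begin{cases}
1+H/J,&\beta>1,\\[3pt]
\dfrac{c}{SJ}\log\log N_t,&\beta=1,\\[8pt]
\dfrac{c(1-\gamma_\beta)}{2\beta^2SJ}(\log N_t)^{1-\beta},&\beta<1.
\end{cases}
\]
\end{corollary}

The constant $\gamma_\beta$ changes sign at $\beta=1/2$. So the simple graph eventually has more edges than vertices when $\beta>1/2$, and fewer when $\beta<1/2$. Expansions of the same shape occur in the second-order theory of convolution tails \citep{Omey1986,Geluk1996}. The link is that $\log(1/(w_iw_j))$ is a sum of two terms whose size-biased law has a regularly varying tail. Our proof does not use those results.

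\section{Beta process with rapid variation}\label{sec:beta}

The extremely sparse RapidBeta process of \citet{Kilian2026} has rate density
\[
\nu(w)=c\int_\tau^1\frac{s}{\Gamma(1-s)}\,w^{-1-s}(1-w)^{\xi-1}\,\dd s,\qquad c=\frac\eta{1-\tau},
\]
where $\eta,\xi>0$ and $0\le\tau<1$. Appendices D and E of that paper show that $\nu(w)\sim cw^{-2}(\log(1/w))^{-2}$ at zero and that $\nu$ is admissible. Thus \eqref{eq:kilian} gives $\Ne_t=\Theta(N_t\log N_t)$. Our results give the following.

\begin{proposition}\label{prop:beta}
For this process,
\[
N_t=c\,\frac{\rho\Ne_t-(\rho\Ne_t)^\tau}{\log(\rho\Ne_t)}+\widetilde\Delta_t,
\]
where $\widetilde\Delta_t$ satisfies all four conclusions of Theorem~\ref{thm:main}. Moreover, almost surely,
\begin{align*}
\Ns_t-N_t&\sim\frac cS\,\frac{N_t\log\log N_t}{\log N_t},&
N_t-C_t&\sim\frac cS\,\frac{N_t}{\log N_t},\\
N_{t,2}&\sim J\,\frac{N_t}{\log N_t},&
\Ns_{t,2}&\sim\frac c{SJ}\,N_{t,2}\log\log N_{t,2}.
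\end{align*}
\end{proposition}

The first formula quantifies the finite-size effect of $\tau$, which \citet{Kilian2026} discusses informally. The term containing $\tau$ dominates the random fluctuations exactly when $\tau>1/2$. The other formulas show that the factor $\log N_t$ in the edge count comes from repeated edges. Once these are merged, deleting a vanishing fraction of the vertices and edges leaves a tree. The cycles lie in a small core, which is itself extremely sparse and has unbounded average degree.

\section{Conclusion}

In the graph frequency model, the vertex count follows $\psi(\rho\Ne_t)$ with fluctuations of Poisson size, whatever the rate measure. Extreme sparsity is the case in which $\psi$ is linear up to a slowly varying factor. Under \eqref{eq:tail}, the giant component contains almost all vertices, and the two terms separating the simple graph from a tree have explicit asymptotics.

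Two questions remain. We do not know the form of the integral test when the extra condition in Theorem~\ref{thm:main}(iv) fails. We have also not determined the order of $\Ns_t-N_t$ at $\beta=1/2$, where $R_t$ and $K_t$ cancel to first order.

\begin{thebibliography}{99}

\bibitem[Bercu and Favaro(2024)]{Bercu2024}
B.~Bercu and S.~Favaro. A martingale approach to Gaussian fluctuations and laws of iterated logarithm for Ewens--Pitman model. arXiv:2404.07694, 2024.

\bibitem[Bingham et~al.(1987)]{Bingham1987}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Buraczewski et~al.(2023)]{Buraczewski2023}
D.~Buraczewski, A.~Iksanov and V.~Kotelnikova. Laws of the iterated and single logarithm for sums of independent indicators, with applications to the Ginibre point process and Karlin's occupancy scheme. arXiv:2306.15027, 2023.

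\bibitem[Cai et~al.(2016)]{Cai2016}
D.~Cai, T.~Campbell and T.~Broderick. Edge-exchangeable graphs and sparsity. \emph{Advances in Neural Information Processing Systems}, 29, 2016.

\bibitem[Caron and Fox(2017)]{Caron2017}
F.~Caron and E.~B. Fox. Sparse graphs using exchangeable random measures. \emph{J. R. Stat. Soc. B}, 79:1295--1366, 2017.

\bibitem[Caron et~al.(2023)]{Caron2023}
F.~Caron, F.~Panero and J.~Rousseau. On sparsity, power-law, and clustering properties of graphex processes. \emph{Adv. Appl. Probab.}, 55:1211--1253, 2023.

\bibitem[Crane and Dempsey(2018)]{Crane2018}
H.~Crane and W.~Dempsey. Edge exchangeable models for interaction networks. \emph{J. Amer. Statist. Assoc.}, 113:1311--1326, 2018.

\bibitem[Dolera and Favaro(2020)]{Dolera2020}
E.~Dolera and S.~Favaro. A Berry--Esseen theorem for Pitman's $\alpha$-diversity. \emph{Ann. Appl. Probab.}, 30, 2020. arXiv:1809.09276.

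\bibitem[Eriksson(2025)]{Eriksson2025}
E.~Eriksson. Edge exchangeable graphs: connectedness, Gaussianity and completeness. arXiv:2501.09511, 2025.

\bibitem[Freedman(1975)]{Freedman1975}
D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118, 1975.

\bibitem[Geluk(1996)]{Geluk1996}
J.~L. Geluk. Tails of subordinated laws: the regularly varying case. \emph{Stochastic Process. Appl.}, 61:147--161, 1996.

\bibitem[Gnedin et~al.(2007)]{Gnedin2007}
A.~Gnedin, B.~Hansen and J.~Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \emph{Probab. Surv.}, 4:146--171, 2007.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[It\^o and McKean(1965)]{Ito1965}
K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and Their Sample Paths}. Springer, 1965.

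\bibitem[Janson(2018)]{Janson2018}
S.~Janson. On edge exchangeable random graphs. \emph{J. Stat. Phys.}, 173:448--484, 2018.

\bibitem[Karlin(1967)]{Karlin1967}
S.~Karlin. Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.}, 17:373--401, 1967.

\bibitem[Kilian(2026)]{Kilian2026}
V.~Kilian. A generative model for extremely sparse edge-exchangeable networks. arXiv:2606.22105, 2026.

\bibitem[Kilian et~al.(2025)]{Kilian2025}
V.~Kilian, B.~Guedj and F.~Caron. Rapidly varying completely random measures for modeling extremely sparse networks. arXiv:2505.13206, 2025.

\bibitem[Kingman(1993)]{Kingman1993}
J.~F.~C. Kingman. \emph{Poisson Processes}. Oxford University Press, 1993.

\bibitem[Koml\'os et~al.(1976)]{KMT1976}
J.~Koml\'os, P.~Major and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch. Verw. Gebiete}, 34:33--58, 1976.

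\bibitem[Omey and Willekens(1986)]{Omey1986}
E.~Omey and E.~Willekens. Second order behaviour of the tail of a subordinated probability distribution. \emph{Stochastic Process. Appl.}, 21:339--353, 1986.

\bibitem[Perman et~al.(1992)]{Perman1992}
M.~Perman, J.~Pitman and M.~Yor. Size-biased sampling of Poisson point processes and excursions. \emph{Probab. Theory Related Fields}, 92:21--39, 1992.

\bibitem[R\'enyi(1958)]{Renyi1958}
A.~R\'enyi. On mixing sequences of sets. \emph{Acta Math. Acad. Sci. Hungar.}, 9:215--228, 1958.

\bibitem[Wang(2026)]{Wang2026}
Y.~Wang. On central limit theorems for Ewens--Pitman model. arXiv:2603.16431, 2026.

\end{thebibliography}

\appendix

\section{Asymptotic notation}

Limits are taken as the argument tends to infinity, unless stated otherwise. We write $f=O(g)$ if $f/g$ is eventually bounded, $f=\Theta(g)$ if also $g=O(f)$, $f=o(g)$ if $f/g\to0$, and $f\sim g$ if $f/g\to1$. For random quantities these relations are meant almost surely, and the implied constants may be random. The notation $O_{\bbP}$ and $o_{\bbP}$ refers to tightness and to convergence in probability. Expressions such as $\log\log N_t$ may be given any value at the finitely many times when they are undefined.

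\section{Main lemma}

The construction below combines three known devices. They are the continuous-time urn scheme of \citet{Karlin1967}, the pairing of i.i.d.\ labels that produces rank-one multigraphs \citep[Example 7.1]{Janson2018}, and size-biased sampling of a Poisson process \citep{Perman1992}. The point of the lemma is that, for the Bernoulli model, they reproduce the vertex count with no error at all from some time on.

\begin{lemma}\label{lem:main}
Let $\nu$ be admissible. One can construct $\cW$ and $(\cG_t)$ together with a unit-rate Poisson counting process $\Pi$ and a nondecreasing sequence $(\sigma_t)_{t\ge0}$, with $\sigma_0=0$, such that:
\begin{enumerate}
\item[(a)] given $\cW$, the increments of $(\sigma_t)$ are i.i.d.\ with mean $S$ and variance $3$;
\item[(b)] almost surely, $N_t=\Pi(\psi(\sigma_t))$ for all sufficiently large $t$.
\end{enumerate}
\end{lemma}

The process $\Pi$ is not independent of $\cW$ or of $(\sigma_t)$, and no such independence is used later.

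\begin{proof}
\emph{Labels.} Given $\cW$, attach to each $i$ an independent Poisson process on $(0,\infty)$ with rate $w_i$. Let $\zeta_i$ be its first point. List the points of the superposition as $U_1<U_2<\cdots$, put $U_0=0$, and let $X_n$ be the index of the process that contains $U_n$. Given $\cW$, the labels $X_n$ are i.i.d.\ with law $(w_i/S)_i$, and the gaps $U_n-U_{n-1}$ are i.i.d.\ exponential with rate $S$.

Without conditioning on $\cW$, the marking theorem \citep[Section 5.2]{Kingman1993} shows that $\{(w_i,\zeta_i)\}$ is a Poisson process with intensity $we^{-uw}\nu(\dd w)\,\dd u$. By the mapping theorem \citep[Section 2.3]{Kingman1993}, $\{\zeta_i\}$ is a Poisson process with mean $\psi(u)$ on $(0,u]$. Hence
\[
\Pi(x)=\#\{i:\psi(\zeta_i)\le x\}
\]
is a unit-rate Poisson counting process.

\emph{Edges.} Given $\cW$, let $Q$ be a Poisson counting process with rate $S^2/2$, independent of the above. At its $n$th jump, record a \emph{regular arrival} of the pair $\{X_{2n-1},X_{2n}\}$. The regular arrivals of different pairs form independent Poisson processes. The rate is $w_iw_j$ for $\{i,j\}$ with $i\ne j$, and $w_i^2/2$ for the loop at $i$. For each $i<j$, add an independent Poisson process of \emph{extra arrivals} of $\{i,j\}$, with rate
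\[
-\log(1-w_iw_j)-w_iw_j\in\Bigl[0,\frac{w_i^2w_j^2}{1-w_1}\Bigr].
\]
For $i<j$, set $m^s_{\{i,j\}}=1$ if $\{i,j\}$ has an arrival of either kind in $(s-1,s]$, and $0$ otherwise. Given $\cW$, these variables are independent and $\mathrm{Bernoulli}(w_iw_j)$. So they define a graph sequence with the required law.

\emph{The clock.} Put $\sigma_t=U_{2Q(t)}$. Given $\cW$, this is a compound Poisson process with rate $S^2/2$, whose jumps have mean $2/S$ and second moment $6/S^2$. This proves (a). The set of labels that occur in regular arrivals up to time $t$, loops included, is
\[
\mathcal V'_t=\{X_1,\dots,X_{2Q(t)}\}=\{i:\zeta_i\le\sigma_t\}.
\]
It has $\Pi(\psi(\sigma_t))$ elements.

\emph{Comparison of the vertex sets.} Call $i$ \emph{exceptional} if the first arrival containing $i$ is a loop or an extra arrival. Arrivals of these two kinds containing $i$ have total rate at most $w_i^2(\frac12+\frac S{1-w_1})$. The other arrivals containing $i$ have total rate $w_i(S-w_i)\ge w_i(S-w_1)$. Therefore
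\[
\bbP(i\text{ is exceptional}\mid\cW)\le\frac{w_i}{S-w_1}\Bigl(\frac12+\frac S{1-w_1}\Bigr).
\]
This is summable in $i$, so almost surely only finitely many labels are exceptional.

If $i$ is not exceptional, then for every integer $t$ the statements $i\in\mathcal V_t$ and $i\in\mathcal V'_t$ both say that the first arrival containing $i$ occurs by time $t$. Each of the finitely many exceptional labels eventually lies in both sets. Hence $\mathcal V_t=\mathcal V'_t$ for all large $t$, which proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We use the construction of Lemma~\ref{lem:main}. Put
\[
x_t=\psi(\sigma_t),\qquad u_t=\rho\Ne_t,\qquad\epsilon(x)=\sqrt{x^{-1}\log\log x}.
\]

\paragraph{Preliminary.}
Given $\cW$, the increments of $\Ne_t$ are i.i.d.\ with mean $L$ and variance at most $L$. So $u_t$ and $\sigma_t$ are both conditionally random walks with drift $S$ and finite variance. The law of the iterated logarithm and Chebyshev's inequality, applied conditionally, give
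\begin{equation}\label{eq:clock}
|u_t-St|+|\sigma_t-St|=O(t\epsilon(t)),\qquad u_t-\sigma_t=O_{\bbP}(\sqrt t).
\end{equation}
In particular, $x_t\to\infty$ and $x_t/t\to0$. Since $x^{1/4}\epsilon(x)$ is eventually decreasing,
\begin{equation}\label{eq:eps}
\epsilon(t)/\epsilon(x_t)\le(x_t/t)^{1/4}\to0 .
\end{equation}
The function $\psi$ increases and $\psi(u)/u$ decreases, so
\begin{equation}\label{eq:concave}
|\psi(u)-\psi(v)|\le\psi(v)\,\frac{|u-v|}v\qquad(u,v>0).
\end{equation}
Combining \eqref{eq:clock} and \eqref{eq:concave} with $v=\sigma_t$, we get
\begin{equation}\label{eq:shift}
\begin{gathered}
\psi(u_t)-x_t=O(x_t\epsilon(t)),\qquad x_{t+1}-x_t=O(x_t\epsilon(t)),\\
\psi(u_t)-x_t=O_{\bbP}(x_t/\sqrt t)=o_{\bbP}(\sqrt{x_t}).
\end{gathered}
\end{equation}
By Lemma~\ref{lem:main}, for all large $t$,
\begin{equation}\label{eq:delta}
\Delta_t=\bigl(\Pi(x_t)-x_t\bigr)+\bigl(x_t-\psi(u_t)\bigr).
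\end{equation}

\paragraph{Brownian approximation.}
By Theorem~\ref{thm:classical}(a), we may enlarge the space so that $\Pi(x)-x=B(x)+O(\log x)$. This is a statement about paths, so it can be evaluated at the random points $x_t$. It gives $N_t-x_t=O(x_t\epsilon(x_t))$. With \eqref{eq:eps} and \eqref{eq:shift}, it follows that $N_t\sim x_t$ and $N_{t+1}-N_t=O(N_t\epsilon(N_t))$.

By the reflection principle, the probability that $\sup_{|y-n|\le2n^{3/5}}|B(y)-B(n)|$ exceeds $n^{1/3}$ is $O(\exp(-n^{1/15}/4))$. The Borel--Cantelli lemma therefore gives
\[
\sup_{|y-x|\le x^{3/5}}|B(y)-B(x)|=O(x^{1/3}).
\]
For large $t$, the interval $[N_t,N_{t+1}]$ lies within distance $x_t^{3/5}$ of $x_t$. So \eqref{eq:shift} and \eqref{eq:delta} yield
\begin{equation}\label{eq:strong}
\sup_{N_t\le x\le N_{t+1}}|\Delta_t-B(x)|=O\bigl(N_t^{1/3}+N_t\epsilon(t)\bigr).
\end{equation}
This proves (i).

\paragraph{Iterated logarithm.}
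By \eqref{eq:eps}, the right side of \eqref{eq:strong} is $o(\sqrt{N_t\log\log N_t})$. The intervals $[N_t,N_{t+1}]$ cover a half-line, and $N_{t+1}\sim N_t$. Hence $\Delta_t/\sqrt{2N_t\log\log N_t}$ has the same limit points as $B(x)/\sqrt{2x\log\log x}$. Theorem~\ref{thm:classical}(b) gives (ii).

\paragraph{Central limit theorem.}
By \eqref{eq:shift}, \eqref{eq:delta} and $N_t\sim x_t$, it is enough to prove (iii) for $(\Pi(x_t)-x_t)/\sqrt{x_t}$. Put $\chi_t(s)=\psi(st)/\psi(t)$. We have $\min(1,s)\le\chi_t(s)\le\max(1,s)$, and by \eqref{eq:concave} these deterministic functions are equicontinuous on compact subsets of $(0,\infty)$. So every subsequence has a further subsequence along which $\chi_t$ converges locally uniformly to a positive continuous function $\chi$. Along it,
\[
\theta_t:=x_t/\psi(t)=\chi_t(\sigma_t/t)\to\chi(S)\qquad\text{a.s.}
\]
With $B_a(s)=(\Pi(as)-as)/\sqrt a$, we have
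\[
\frac{\Pi(x_t)-x_t}{\sqrt{x_t}}=\frac{B_{\psi(t)}(\theta_t)}{\sqrt{\theta_t}} .
\]
Fix an event $E$ of positive probability, and apply Theorem~\ref{thm:classical}(d) to the random vector $(S,\mathbf 1_E)$. Conditionally on $E$, the pair $(B_{\psi(t)},\theta_t)$ converges in distribution to $(B',\chi(S))$, where $B'$ is a Brownian motion independent of $S$. As $B'$ is continuous, the last display converges to $B'(\chi(S))/\sqrt{\chi(S)}$, which is standard normal. The limit does not depend on the subsequence, so (iii) follows.

\paragraph{Integral test.}
Under the assumption of (iv), $N_t/t=O((\log\log t)^{-2})$. Hence $N_t\epsilon(t)=O(\sqrt{N_t/\log\log t})$. Since $N_t\le t$ eventually, there is a random integer $k$ such that the left side of \eqref{eq:strong} is at most $k\sqrt{N_t}/h(N_t)$ for all large $t$.

For each fixed integer $k$, the functions $h_k^\pm=h\pm k/h$ are eventually positive and nondecreasing. They satisfy $(h_k^\pm)^2=h^2+O(1)$, so $\mathcal I(h_k^\pm)$ is finite exactly when $\mathcal I(h)$ is. Theorem~\ref{thm:classical}(c) holds simultaneously for these countably many functions.

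If $\mathcal I(h)<\infty$, then eventually $B(N_t)\le\sqrt{N_t}\,h_k^-(N_t)$, and so $\Delta_t\le\sqrt{N_t}\,h(N_t)$. If $\mathcal I(h)=\infty$, there are arbitrarily large $x$ with $B(x)>\sqrt x\,h_k^+(x)$. Choose $t$ with $N_t\le x\le N_{t+1}$. Then $B(x)>\sqrt{N_t}\,h_k^+(N_t)$, and so $\Delta_t>\sqrt{N_t}\,h(N_t)$. The same argument applies to $-B$ and $-\Delta_t$. This proves (iv). \qed

\section{Proof of Corollary~\ref{cor:edges}}

Since $\psi'$ is monotone, Theorem~\ref{thm:rv}(b) gives $u\psi'(u)/\psi(u)\to\alpha$. Put $u_t=\rho\Ne_t$ and $v_t=\psi^{-1}(N_t)$. Both tend to infinity. The mean value theorem for $y\mapsto\log\psi(e^y)$ gives
\[
\log\Bigl(1-\frac{\Delta_t}{N_t}\Bigr)=\log\frac{\psi(u_t)}{\psi(v_t)}=(\alpha+o(1))\log\frac{u_t}{v_t}.
\]
Since $\Delta_t/N_t\to0$, we obtain $u_t/v_t=1-(1+o(1))\Delta_t/(\alpha N_t)$. That is, $Z_t=-(1+o(1))\Delta_t/\sqrt{N_t}$. The two claims about $Z_t$ now follow from Theorem~\ref{thm:main}.

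If $\ell_1$ is slowly varying, then $\psi'(u)=\int we^{-uw}\nu(\dd w)\sim\ell_1(u)$ by Theorem~\ref{thm:rv}(c). Parts (a) and (d) of that theorem give $\psi(u)\sim u\ell_1(u)$ and $\psi^{-1}(n)\sim n\ell_1^\#(n)$. If also $\ell_1(u\ell_1(u))\sim\ell_1(u)$, then $\ell_1(\psi(u))\sim\ell_1(u)$, so $u\sim\psi(u)/\ell_1(\psi(u))$. Take $u=\psi^{-1}(n)$. \qed

\section{Proof of Theorem~\ref{thm:simple}}

Assume \eqref{eq:tail}, and put
\[
n(x)=\#\{i:w_i>1/x\},\qquad M(u)=\sum_{w_i\le1/u}w_i,\qquad\phi(u)=\frac1u\sum_i(1-e^{-uw_i}).
\]
For fixed $b>1$, the uniform convergence theorem gives $\Lambda(u,bu)\sim\ell(u)\log b$. Consequently,
\begin{equation}\label{eq:long}
\ell(u)=o(\Lambda(u,v))\qquad\text{when }u\to\infty\text{ and }v/u\to\infty,
\end{equation}
where $v=\infty$ is allowed.

\subsection{Two lemmas}

The first lemma collects estimates of a type that is standard for occupancy problems \citep{Karlin1967,Gnedin2007}.

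\begin{lemma}\label{lem:weights}
The function $\ell_1$ is slowly varying, $\ell_1(u)\sim\Lambda(u,\infty)$, and $\ell=o(\ell_1)$. Almost surely, $n(x)\sim x\ell(x)$ and the following hold.
\begin{enumerate}
\item[(a)] For every continuous $f$ on $(0,\infty)$ such that $f(y)/\min(1,y^2)$ is bounded,
\[
\frac1{u\ell(u)}\sum_if(uw_i)\to\int_0^\infty f(y)\,y^{-2}\,\dd y .
\]
\item[(b)] $-u\phi'(u)\sim\ell(u)$, and $\phi(u)-\phi(v)\sim\Lambda(u,v)$ uniformly in $v\in(u,\infty]$.
\item[(c)] Both $M(u)$ and $\sum_iw_ie^{-uw_i}$ equal $\phi(u)+O(\ell(u))$, and $\phi(u)\sim\ell_1(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The process $n(x)$ is a unit-rate Poisson process evaluated at $\nu((1/x,1))$. The strong law gives $n(x)\sim x\ell(x)$, and the rest of the argument is deterministic.

The measure $(u\ell(u))^{-1}\sum_i\delta_{uw_i}$ gives mass $n(u/y)/(u\ell(u))\to1/y$ to $(y,\infty)$. For each $\delta>0$, its restriction to $(\delta,\infty)$ therefore converges weakly to that of $y^{-2}\dd y$. By Karamata's theorem,
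\[
\sum_{uw_i\le\delta}(uw_i)^2\le u^2\int_0^{\delta/u}2y\,n(1/y)\,\dd y\sim2\delta\,u\ell(u).
\]
Letting $\delta\downarrow0$ proves (a).

Take $f(y)=1-e^{-y}-ye^{-y}$, for which $\int_0^\infty f(y)y^{-2}\dd y=1$. Then (a) gives $-u^2\phi'(u)=\sum_if(uw_i)\sim u\ell(u)$. Integrating, and using $\phi(\infty)=0$, proves (b). In particular, $\phi(u)\sim\Lambda(u,\infty)<\infty$.

Next, $\sum_iw_ie^{-uw_i}=\phi(u)+u\phi'(u)=\phi(u)+O(\ell(u))$. The inequality $|y\mathbf 1_{y\le1}-(1-e^{-y})|\le\min(1,y^2)$ and (a) give $M(u)=\phi(u)+O(\ell(u))$. By \eqref{eq:long}, $M(u)\sim\Lambda(u,\infty)$.

The same argument applies with $\nu$ in place of $\sum_i\delta_{w_i}$, and shows that $\ell_1(u)\sim\Lambda(u,\infty)$. This completes (c), and \eqref{eq:long} gives $\ell=o(\ell_1)$. Finally, $\Lambda(u,bu)=O(\ell(u))=o(\Lambda(u,\infty))$ for fixed $b>1$, so $\ell_1$ is slowly varying.
\end{proof}

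The second lemma uses the martingale argument that \citet[Lemma B.1]{Kilian2026} applied to the vertex count.

\begin{lemma}\label{lem:conc}
Let $G$ be a random simple graph on a countable set, with independent edges whose probabilities sum to at most $tL$. Let $F$ be a function of finite edge sets that changes by at most $4$ when one edge is added. Then
\[
\bbP\bigl(|F(G)-\bbE F(G)|>t^{2/3}\bigr)\le2\exp\Bigl(-\frac{t^{4/3}}{32tL+8t^{2/3}/3}\Bigr).
\]
For fixed $L$, this bound is summable in $t$.
\end{lemma}

\begin{proof}
The variable $F(G)$ is integrable because the number of edges is. Reveal the edge indicators one at a time. The Doob martingale converges almost surely to $F(G)$. If the $k$th indicator has mean $q$, then the $k$th increment is the centred indicator multiplied by a predictable factor of modulus at most $4$. So the increment is bounded by $4$ and has conditional variance at most $16q$. Apply Theorem~\ref{thm:classical}(e) to the martingale and to its negative.
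\end{proof}

\subsection{The graph counts}

Fix a realization of $\cW$ for which Lemma~\ref{lem:weights} holds. All probabilities below are conditional on it. Products of positive powers of $\ell$ and $\ell_1$ are slowly varying, so $t^{2/3}$ is negligible compared with $t$ times any such product.

\paragraph{Reduction to sums over the weights.}
Let $I_t$ be the number of components of $\overline\cG_t$ that consist of one edge. For $3\le r\le\infty$, let $V_t^r$ be the number of vertices with at least two neighbours among the labels $j\le r$. Let $f_r(y)$ be the probability of at least two successes in independent trials with probabilities $1-e^{-yw_j}$, $j\le r$. Put $q_{ij}=1-e^{-tw_iw_j}$ for all $i,j$, including $i=j$. We claim that
\begin{align}
\Ns_t&=\tfrac12\sum_{i,j}q_{ij}+O(t^{2/3}),\label{eq:E}\\
N_t&=St\,\phi(St)+O(t^{2/3}),\label{eq:N}\\
V_t^r&=\sum_if_r(tw_i)+O(t^{2/3}),\label{eq:V}\\
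I_t&=\frac t2\Bigl(\sum_iw_ie^{-Stw_i}\Bigr)^2+O(t^{2/3}).\label{eq:I}
\end{align}
Each count changes by at most $2$ when an edge is added. By Lemma~\ref{lem:conc} and the Borel--Cantelli lemma, it is enough to prove these formulas for the expectations.

For $p\in[0,1]$ we have $0\le e^{-tp}-(1-p)^t\le\frac12tp^2e^{-(t-1)p}\le p$. So $\overline\cG_t$ can be coupled with the graph that has independent edges with probabilities $q_{ij}$, $i<j$, in such a way that the expected number of differing edges is at most $L$. We may therefore compute the expectations in the latter graph, at a cost $O(1)$. Including the diagonal terms $j=i$ costs at most
\[
\sum_iq_{ii}\le\sum_i\min(1,tw_i^2)\le S\sqrt t .
\]
This proves \eqref{eq:E}, \eqref{eq:N} and \eqref{eq:V}.

For \eqref{eq:I}, the expectation in that graph is
\[
\sum_{i<j}q_{ij}\,e^{-t(w_i+w_j)(S-w_i-w_j)} .
\]
Compare it with $\sum_{i<j}tw_iw_je^{-St(w_i+w_j)}$. If $w_i+w_j\le t^{-3/4}$, the ratio of corresponding terms is $1+O(t^{-1/2})$, uniformly. These pairs give a total difference $O(\sqrt t)$. The other pairs contribute at most $tL\exp(-t^{1/4}(S-w_1-w_2))$ to either sum. Finally, the diagonal sum $\sum_itw_i^2e^{-2Stw_i}$ is at most $1$. This proves \eqref{eq:I}.

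By Lemma~\ref{lem:weights}(c), formulas \eqref{eq:N} and \eqref{eq:I} give
\begin{equation}\label{eq:NI}
N_t\sim St\ell_1(t),\qquad I_t\sim\frac t2\ell_1(t)^2,\qquad I_t=\frac t2\phi(St)^2+o(t\ell(t)).
\end{equation}

\paragraph{Components.}
Let $\cU$ be the set of all labels $i\ge2$ that are not adjacent to vertex $1$ at time $t$. Let $Y_t$ be the number of vertices that lie in components of size at least three of the graph induced on $\cU$. We show that
\begin{equation}\label{eq:Y}
Y_t=O\bigl(t\ell(t)\ell_1(t)^2\bigr).
\end{equation}
Put $D_k=\sum_{i\in\cU}(tw_i)^k$ for $k=1,2$. The events $\{i\in\cU\}$ are independent, with probabilities at most $e^{-tw_1w_i}$. Lemma~\ref{lem:weights}(c) and (a) give $\bbE D_1=O(t\ell_1(t))$ and $\bbE D_2=O(t\ell(t))$.

The probability that $\cU$ contains a label with $w_i>t^{-9/10}$ is at most $St^{9/10}\exp(-w_1t^{1/10})$. For the remaining labels, $\sum(tw_i)^{2k}\le St^{13/10}$. By Theorem~\ref{thm:classical}(f), their contribution to $D_k$ exceeds its mean by more than $t^{2/3}$ with probability at most $\exp(-2t^{1/30}/S)$. Both bounds are summable, so almost surely
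\[
D_1=O(t\ell_1(t)),\qquad D_2=O(t\ell(t)).
\]

Given $\cU$, the edges inside $\cU$ are independent, with probabilities at most $tw_iw_j$. Every vertex counted by $Y_t$ lies on a path with three vertices in $\cU$. Hence
\[
\bbE(Y_t\mid\cU)\le3\sum_{i,j,k\in\cU}t^2w_iw_j^2w_k=3t^{-2}D_1^2D_2=O\bigl(t\ell(t)\ell_1(t)^2\bigr).
\]
Adding an edge inside $\cU$ changes $Y_t$ by at most $4$. Lemma~\ref{lem:conc}, applied conditionally on $\cU$, gives $Y_t\le\bbE(Y_t\mid\cU)+t^{2/3}$ for all large $t$. This proves \eqref{eq:Y}.

For large $t$, the component of vertex $1$ has at least three vertices. Every other component of $\overline\cG_t$ is a component of the graph induced on $\cU$. So the number of vertices outside the component of vertex $1$ lies between $2I_t$ and $2I_t+Y_t$, and
\begin{equation}\label{eq:K}
1+I_t\le K_t\le1+I_t+Y_t .
\end{equation}
Since $\ell(t)\to0$ and $\ell_1(t)\to0$, \eqref{eq:NI} and \eqref{eq:Y} give $Y_t=o(I_t)$ and $I_t=o(N_t)$. Thus the component of vertex $1$ is eventually the largest, and (i) follows.

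\paragraph{Cycle rank.}
Let $A=\{i:w_i>t^{-1/2}\}$ and $m=M(\sqrt t)=\sum_{i\notin A}w_i$. We split the sum in \eqref{eq:E} as
\[
\frac12\sum_{i,j}q_{ij}=\sum_{i\in A}\sum_jq_{ij}-\frac12\sum_{i,j\in A}q_{ij}+\frac12\sum_{i,j\notin A}q_{ij}.
\]
The first term is $t\sum_{i\in A}w_i\phi(w_it)$. The second is at most $n(\sqrt t)^2=O(t\ell(\sqrt t)^2)$ in modulus. The third differs from $tm^2/2$ by at most $(t\sum_{i\notin A}w_i^2)^2$. This is also $O(t\ell(\sqrt t)^2)$, by Lemma~\ref{lem:weights}(a) with $u=\sqrt t$ and $f(y)=\min(1,y^2)$.

In \eqref{eq:N}, write the factor $S$ as $\sum_{i\in A}w_i+m$. By \eqref{eq:NI}, \eqref{eq:Y} and \eqref{eq:K}, we have $K_t=\frac t2\phi(St)^2+o(t\ell(t))$. Substituting in \eqref{eq:euler} and completing the square gives
\begin{equation}\label{eq:R}
\begin{split}
R_t={}&t\sum_{i\in A}w_i\bigl(\phi(w_it)-\phi(St)\bigr)+\frac t2\bigl(m-\phi(St)\bigr)^2\\
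&+O\bigl(t\ell(\sqrt t)^2\bigr)+o(t\ell(t)).
\end{split}
\end{equation}
For $i\in A$ we have $\sqrt t<w_it<St$. So Lemma~\ref{lem:weights}(b) gives $\phi(w_it)-\phi(St)\sim\Lambda(w_it,St)$, uniformly in $i\in A$. By Lemma~\ref{lem:weights}(b), (c) and \eqref{eq:long},
\[
m-\phi(St)=\phi(\sqrt t)-\phi(St)+O(\ell(\sqrt t))\sim\Lambda(\sqrt t,St).
\]
All the main terms in \eqref{eq:R} are nonnegative. The first error term is negligible compared with the square, by \eqref{eq:long}. The second is negligible compared with the term $i=1$, which is asymptotic to $w_1\log(S/w_1)\,t\ell(t)$. This proves (ii).

\paragraph{The $2$-core.}
Fix a finite $r\ge3$. For large $t$, the vertices $1,\dots,r$ form a clique. This clique and the vertices with at least two neighbours in it span a subgraph of minimum degree at least two. Hence, for large $t$,
\[
V_t^r\le N_{t,2}\le V_t^\infty .
\]
The functions $f_r$, $r\le\infty$, are continuous and bounded by $\min(1,Ly^2)$, and $f_r\uparrow f_\infty$. By \eqref{eq:V} and Lemma~\ref{lem:weights}(a), $V_t^r/(t\ell(t))\to\int_0^\infty f_r(y)y^{-2}\dd y$. Monotone convergence in $r$ then gives $N_{t,2}/(t\ell(t))\to\int_0^\infty f_\infty(y)y^{-2}\dd y$.

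To compute the integral, subtract the probabilities of no success and of one success:
\[
f_\infty(y)=1-e^{-Sy}-\sum_j\bigl(e^{-(S-w_j)y}-e^{-Sy}\bigr)=\sum_jg_j(y),
\]
where $g_j(y)=p_j+(1-p_j)e^{-Sy}-e^{-(1-p_j)Sy}$. Each $g_j$ is nonnegative by convexity. Integration by parts and Frullani's integral give
\[
\int_0^\infty\frac{g_j(y)}{y^2}\,\dd y=(1-p_j)S\int_0^\infty\frac{e^{-(1-p_j)Sy}-e^{-Sy}}y\,\dd y=S(1-p_j)\log\frac1{1-p_j}.
\]
Summing over $j$ gives $N_{t,2}\sim SJt\ell(t)$.

The $2$-core is obtained by repeatedly deleting vertices of degree at most one. This preserves the cycle rank, and leaves one component for each component of $\overline\cG_t$ that contains a cycle. There are at most $1+Y_t=o(t\ell(t))$ of those. Hence $\Ns_{t,2}=N_{t,2}+R_t+o(t\ell(t))$, which completes (iii). \qed

\section{Proof of Corollary~\ref{cor:log}}

Put $T=\log t$ and $\mu=\sum_iw_i\delta_{\log(1/w_i)}$. By Lemma~\ref{lem:weights} and \eqref{eq:NI},
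\[
\ell_1(t)\sim\frac c\beta T^{-\beta},\qquad
\mu([y,\infty))=M(e^y)\sim\frac c\beta y^{-\beta},\qquad
N_t\sim\frac{cS}\beta\,tT^{-\beta}.
\]
In particular, $\log N_t\sim T$. Also $\Lambda(\sqrt t,St)\sim(2^\beta-1)\ell_1(t)$. So Theorem~\ref{thm:simple}(ii) becomes
\[
\frac{R_t}t\sim\Sigma_t+\frac12(2^\beta-1)^2\ell_1(t)^2,\qquad
\Sigma_t=\int_{[0,T/2)}\int_{-\log S}^x\frac{c\,\dd y}{(T-y)^{1+\beta}}\,\mu(\dd x).
\]

\paragraph{The case $\beta>1$.}
The measure $\mu$ has a finite first moment, and $\int(x+\log S)\,\mu(\dd x)=SH$. After multiplication by $T^{1+\beta}$, the inner integral tends to $c(x+\log S)$ and is at most $2^{1+\beta}c(x+\log S)$. Dominated convergence gives $\Sigma_t\sim cSH\,T^{-1-\beta}$. Since $\ell_1(t)^2=o(T^{-1-\beta})$,
\[
R_t\sim cSH\,tT^{-1-\beta},\qquad K_t=o(R_t).
\]

\paragraph{The case $\beta=1$.}
Uniformly for $0\le x<T/2$, the inner integral is
\[
\frac{c(x+\log S)}{(T-x)(T+\log S)}=\frac{c(x+\log S)}{T^2}+O\Bigl(\frac{(1+x)^2}{T^3}\Bigr).
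\]
The tail of $\mu$ gives $\int_{[0,T/2)}x\,\mu(\dd x)\sim c\log T$ and $\int_{[0,T/2)}(1+x)^2\mu(\dd x)=O(T)$. Since $\ell_1(t)^2=O(T^{-2})$,
\[
R_t\sim c^2\,tT^{-2}\log T,\qquad K_t=o(R_t).
\]

\paragraph{The case $\beta<1$.}
Replacing the lower limit $-\log S$ by $0$ changes $\Sigma_t$ by $O(T^{-1-\beta})=o(\ell_1(t)^2)$. By Fubini's theorem, the resulting integral is
\[
\int_0^{T/2}\frac{c\,\mu([y,T/2))}{(T-y)^{1+\beta}}\,\dd y\sim\ell_1(t)^2\,a_\beta,
\qquad a_\beta=\beta\int_0^{1/2}\frac{z^{-\beta}-2^\beta}{(1-z)^{1+\beta}}\,\dd z .
\]
Here we substituted $y=Tz$ and used dominated convergence, which applies because $y^\beta\mu([y,\infty))$ is bounded on $(0,\infty)$.

Give the triangle $\{(y,z)\in(0,1]^2:y+z>1\}$ the density $\beta^2(yz)^{-1-\beta}$. The square $(1/2,1]^2$ has mass $(2^\beta-1)^2$, and each of the two remaining pieces has mass $a_\beta$. Therefore
\[
2a_\beta+(2^\beta-1)^2=\beta\int_0^1y^{-1-\beta}\bigl((1-y)^{-\beta}-1\bigr)\dd y=1-\gamma_\beta .
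\]
The last equality is the case $s=-\beta$ of
\[
\int_0^1y^{s-1}\bigl((1-y)^{-\beta}-1\bigr)\dd y=\frac{\Gamma(s)\Gamma(1-\beta)}{\Gamma(s+1-\beta)}-\frac1s ,
\]
which holds for $\operatorname{Re}s>0$ and extends analytically to $\operatorname{Re}s>-1$. Thus $\gamma_\beta<1$, and
\[
R_t\sim\tfrac12(1-\gamma_\beta)\,t\ell_1(t)^2,\qquad R_t-K_t=\bigl(-\tfrac12\gamma_\beta+o(1)\bigr)\,t\ell_1(t)^2 .
\]

In each case, dividing $R_t-K_t$ by $N_t$ gives the first formula of the corollary. Dividing $N_{t,2}+R_t$ by $N_{t,2}\sim cSJ\,tT^{-1-\beta}$ gives the second. \qed

\section{Proof of Proposition~\ref{prop:beta}}

We compare $\nu$ with the mixture of stable rate measures of \citet{Kilian2025}. For $0<s<1$,
\[
\frac s{\Gamma(1-s)}\int_0^\infty(1-e^{-uw})\,w^{-1-s}\,\dd w=u^s .
\]
Inserting the factor $(1-w)^{\xi-1}\mathbf 1_{w<1}$ in the integral changes the left side by at most
\[
\frac s{\Gamma(1-s)}\Bigl(\int_0^1\frac{|1-(1-w)^{\xi-1}|}{w^{1+s}}\,\dd w+\frac1s\Bigr)\le\frac{b_\xi\,s}{\Gamma(2-s)}+\frac1{\Gamma(1-s)},
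\]
where $b_\xi$ depends only on $\xi$. Indeed, the numerator of the integrand is $O(w)$ on $(0,1/2]$ and integrable on $(1/2,1)$. The bound is uniform in $u$ and bounded in $s$. Integrating over $s\in(\tau,1)$ gives
\[
\psi(u)=c\,\frac{u-u^\tau}{\log u}+O(1).
\]
So the extra condition of Theorem~\ref{thm:main}(iv) holds, and $\widetilde\Delta_t=\Delta_t+O(1)$. A bounded change affects neither \eqref{eq:strong} nor the central limit theorem. Hence all four conclusions hold for $\widetilde\Delta_t$.

Condition \eqref{eq:tail} holds with $\ell(x)=c(\log x)^{-2}$. The remaining formulas follow from Theorem~\ref{thm:simple} and Corollary~\ref{cor:log} with $\beta=1$, because $N_t\sim cSt/\log t$ and $\log N_{t,2}\sim\log N_t\sim\log t$. \qed

\section{Background results}

\begin{theorem}[\citealp{Bingham1987}, Sections 1.2, 1.5 and 1.7]\label{thm:rv}
Let $\ell$ be slowly varying. Then $\ell(x)=x^{o(1)}$, and $\ell(bx)/\ell(x)\to1$ uniformly for $b$ in compact subsets of $(0,\infty)$. Moreover:
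\begin{enumerate}
\item[(a)] (Karamata.) For $a>-1$ and large fixed $x_0$, $\int_{x_0}^xy^a\ell(y)\,\dd y\sim x^{a+1}\ell(x)/(a+1)$. For $a<-1$, $\int_x^\infty y^a\ell(y)\,\dd y\sim x^{a+1}\ell(x)/|a+1|$.
\item[(b)] If $f(x)\sim x^\alpha\ell(x)$ with $\alpha>0$, and $f$ has a monotone derivative, then $xf'(x)/f(x)\to\alpha$.
\item[(c)] If $\lambda$ is a finite measure on $(0,\infty)$ with $\lambda((0,1/x])\sim\ell(x)$, then $\int e^{-xw}\lambda(\dd w)\sim\ell(x)$.
\item[(d)] There is a slowly varying $\ell^\#$, unique up to asymptotic equivalence, with $\ell(x)\ell^\#(x\ell(x))\to1$. It is the de Bruijn conjugate of $\ell$. If $f$ is continuous and increasing with $f(x)\sim x\ell(x)$, then $f^{-1}(x)\sim x\ell^\#(x)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:classical}
Let $\Pi$ be a unit-rate Poisson counting process, and let $B$ denote a standard Brownian motion.
\begin{enumerate}
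\item[(a)] \citep{KMT1976} On an extension of the probability space, $B$ can be chosen so that $\Pi(x)-x-B(x)=O(\log x)$ a.s.
\item[(b)] (Law of the iterated logarithm.) The set of limit points of $B(x)/\sqrt{2x\log\log x}$ is a.s.\ $[-1,1]$. A random walk with centred increments of finite variance is a.s.\ $O(\sqrt{t\log\log t})$.
\item[(c)] (Kolmogorov's test; \citealp{Ito1965}.) Let $h$ be eventually positive and nondecreasing. The probability that $B(x)>\sqrt x\,h(x)$ for arbitrarily large $x$ is $0$ if $\mathcal I(h)<\infty$, and $1$ otherwise.
\item[(d)] (Donsker's theorem, in the mixing sense of \citealp{Renyi1958}.) Put $B_a(s)=(\Pi(as)-as)/\sqrt a$. For any random vector $\Xi$ on the same space, $(B_a,\Xi)$ converges in distribution as $a\to\infty$ to $(B',\Xi)$, where $B'$ is a Brownian motion independent of $\Xi$. Paths carry the Skorokhod topology.
\item[(e)] \citep{Freedman1975} Suppose that a martingale starts at $0$, has increments bounded by $b$, and has conditional variances summing to at most $v$. The probability that it ever reaches $s>0$ is at most $\exp(-s^2/(2v+2bs/3))$.
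\item[(f)] \citep{Hoeffding1963} A sum of independent variables with values in $[0,b_i]$, where $\sum_ib_i<\infty$, exceeds its mean by more than $s>0$ with probability at most $\exp(-2s^2/\sum_ib_i^2)$.
\end{enumerate}
\end{theorem}

Part (d) reduces to the usual form of Donsker's theorem as follows. It suffices to show that $B_a$ converges to Brownian motion conditionally on each event $E$ of positive probability. Suppose first that $E$ depends only on $\Pi$ restricted to $[0,k]$. Removing the increments of $\Pi(x)-x$ on $[0,k]$ changes $B_a$ uniformly by at most $(\Pi(k)+k)/\sqrt a$ and makes it independent of $E$, so the claim holds. For a general $E$, approximate $\bbP(E\mid\Pi)$ in $L^1$ by linear combinations of indicators of such events.

\end{document}
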